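# On the cost of reshaping a quantum spectrum and the operational meaning of the hybrid entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many copies of a quantum state with known eigenvalues and unknown eigenvectors are needed to prepare one copy of a prescribed function of that state. For protocols that must work in every ambient dimension, we answer this for every spectrum and every target. Up to a polylogarithmic factor and a small change of the permitted error, the number of copies is determined by one explicit functional, essentially a Dirichlet form on the spectrum. No spectral gap or regularity is assumed.

We then evaluate the functional for systems with a continuous, possibly non-concave, multifractal spectrum. When the escort state of order $q$ selects a single regular scaling exponent, the logarithm of its cost is asymptotically $2\mathcal A_q$ for $q>1$ and $(1+q)\mathcal A_q+(1-q)\mathcal I_q$ for $0<q<1$. Here $\mathcal I_q$ is Rényi's entropy and $\ln_{\{q\}}e^{\mathcal A_q}$ is the hybrid entropy of Jizba, Arimitsu and Korbel, which thereby acquires an operational meaning.

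*Keywords:* hybrid entropy, escort distribution, multifractals, sample complexity, Schur–Weyl duality

## 1. Introduction

Shannon's entropy owes its position to a coding theorem [1]: it is the least amount of a resource with which a definite task can be done. Rényi's entropies were introduced axiomatically [2] and received theorems of this kind later [3,4]. Most other generalized entropies have none [5].

The hybrid entropy $\mathcal D_q$ was proposed by Jizba and Arimitsu [6] and developed by Jizba and Korbel [7] for systems that are both self-similar and non-extensive. It is a deformation of the Aczél–Daróczy entropy [8]. The authors of [7] noted that axioms alone would not establish it as an object of statistical physics. Ilić and Stanković [9] then showed that it violates the proposed chain rule for dependent systems, although it satisfies other axioms. So it is natural to ask what $\mathcal D_q$ measures.

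The central ingredient of $\mathcal D_q$ is the escort, or "zooming", distribution [10], and this suggests a task. One is given copies of a state $\hat\rho$ and must produce one system in the state $\hat\rho^{\,q}/\mathrm{Tr}\,\hat\rho^{\,q}$. For a Gibbs state this means dividing the temperature by $q$ without knowing the energy eigenvectors. One could equally ask for an energy shell, or for the Lambert-function maximizers of [7]. We treat all functions of $\hat\rho$ at once.

Several related problems have been studied. For classical sources, an exact escort sampler is given in [11], and the optimal cost at integer orders is found in [12]. In the quantum case, virtual cooling [13] gives expectation values in the escort state without preparing it. Density-matrix exponentiation [14] gives general algorithms for processing $\hat\rho$. Nearly optimal worst-case bounds are known for estimating Rényi entropies [15].

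The closest work is on purity amplification, where the target is one eigenvector. It was solved for qubits by Cirac, Ekert and Macchiavello [16]. Li, Fu, Isogawa, Silva and Chuang [17] showed that the leading eigenvector costs asymptotically $\epsilon^{-1}\sum_{k>1}p_k/(p_1-p_k)^2$ copies as the error $\epsilon$ tends to zero at a fixed spectrum. Other eigenvectors, several outputs and non-asymptotic bounds are treated in [18,19]. For their targets these results are more precise than ours. The targets of statistical physics, however, involve exponentially many eigenvectors, and no useful gap is available. We know of no earlier characterization that is valid for all spectra and all targets.

We borrow several ideas. The reduction to covariant channels and the re-preparation of the permutation register are as in [17]. Our use of the entropy chain rule is familiar from de Finetti theorems [20]. The resolvent estimate in Appendix B is modeled on subordination in free probability [21] and on eigenvector overlaps of sample covariance matrices [22]. The Dirichlet form is a regularized norm of Voiculescu's difference quotient [23].

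Section 2 fixes the setting and Section 3 states the main theorem. Section 4 evaluates it for multifractals and identifies the hybrid entropy. Section 5 contains conclusions. The main theorem is proved in the appendices.

## 2. Brief review of the setting

### 2.1. Escort distributions and the hybrid entropy

Let $\mathcal P=(p_1,\dots,p_r)$ be a probability vector with positive entries. For $q>0$, $q\neq1$, put

$$
\varrho_j(q)=\frac{p_j^q}{\sum_kp_k^q},\qquad 
\mathcal I_q=\frac{\ln\sum_kp_k^q}{1-q},\qquad 
\mathcal A_q=-\sum_j\varrho_j(q)\ln p_j .
$$

The hybrid entropy is $\mathcal D_q=\ln_{\{q\}}e^{\mathcal A_q}$, where $\ln_{\{q\}}x=(x^{1-q}-1)/(1-q)$. We work with its additive form $\mathcal A_q$. For a Gibbs distribution at inverse temperature $\beta$, with internal energy $U$ and free energy $F$, one has $\mathcal A_q=\beta\,[U(q\beta)-F(\beta)]$.

### 2.2. The preparation problem

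A *target* is a probability vector $\sigma=(\sigma_1,\dots,\sigma_r)$ such that $\sigma_j=\sigma_k$ whenever $p_j=p_k$. An orthonormal family $|1\rangle,\dots,|r\rangle$ in $\mathbb C^d$ defines

$$
\hat\rho=\sum_jp_j|j\rangle\langle j|,\qquad \hat\sigma=\sum_j\sigma_j|j\rangle\langle j| .
$$

A channel $\mathcal E$ has *error at most $\epsilon$* if $\frac12\|\mathcal E(\hat\rho^{\otimes N})-\hat\sigma\|_1\le\epsilon$ for every orthonormal family. The channel may depend on $\mathcal P$ and $\sigma$. Let $N^{(d)}_\epsilon$ be the least $N\ge1$ for which such a channel exists, and put

$$
N_\epsilon=\sup_{d\ge r}N^{(d)}_\epsilon .
$$

For a set $V$ of indices we write $\mathcal P(V)=\sum_{j\in V}p_j$, and similarly for other vectors. The letter $C$ denotes universal constants.

### 2.3. Schur–Weyl duality

We use the following standard facts [24]. Under unitaries and permutations,

$$
(\mathbb C^d)^{\otimes N}=\bigoplus_\lambda V_\lambda\otimes W_\lambda,\qquad 
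\hat\rho^{\otimes N}=\bigoplus_\lambda\pi_\lambda(\hat\rho)\otimes 1 ,
$$

where $\lambda$ runs over partitions of $N$ with at most $d$ rows. The product $\overline{\mathbb C^d}\otimes V_\lambda$ is the multiplicity-free sum of the $V_\mu$ with $\mu=\lambda-e_i$ non-increasing. If such a $\mu$ is a partition, then $W_\lambda$ occurs in the representation induced from $W_\mu$. In particular, $\dim W_\lambda\le N\dim W_\mu$.

## 3. The cost functional and the main theorem

Define

$$
\mathcal F_N(\sigma)=\sum_{p_j>p_k}\frac{\big(\sqrt{p_k\sigma_j}-\sqrt{p_j\sigma_k}\big)^2}{(p_j-p_k)\,(p_j-p_k+1/N)},\qquad 
\mathcal J_N(\sigma)=\sum_j\frac{\sigma_j^2}{p_j}+\mathcal F_N(\sigma). \tag{1}
$$

With $h_j=\sqrt{\sigma_j/p_j}$, the numerator equals $p_jp_k(h_j-h_k)^2$. So $\mathcal F_N$ is a mean square difference quotient of $h$, regularized at the scale $1/N$.

Let $J_\epsilon$ be the least integer $N\ge1$ for which some target $\sigma'$ satisfies

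$$
\tfrac12\|\sigma'-\sigma\|_1\le\epsilon\qquad\text{and}\qquad \mathcal J_N(\sigma')\le N(1+2\ln N).
$$

This number is defined by the two probability vectors alone.

**Theorem 1.** *For every spectrum $\mathcal P$, every target $\sigma$ and all $\epsilon,\gamma\in(0,1)$,*

$$
J_\epsilon\le N_\epsilon,\qquad\qquad N_{\epsilon+\gamma}\le C\,J_\epsilon\left[\frac{\ln(eJ_\epsilon)}{\gamma}\right]^{32}.
$$

We have not tried to optimize the exponent. The theorem follows from two propositions. The first holds in any fixed dimension.

**Proposition 2.** *Suppose that a channel on $N$ copies in dimension $d$ has error at most $\epsilon$. Then there are a target $G$ and a vector $G'\ge0$ of total mass at most one such that*

1. *$\sum_j(\sigma_j-G_j-G'_j)_+\le\epsilon$;*
2. *$G_j\le Np_j$ for all $j$, and $\mathcal F_N(G)\le2N\ln N$;*
3. *$G'_j\le1/(d-r)$ for all $j$, if $d>r$;*
4. *$G'_j\le G'_k$ whenever $p_j\ge p_k$.*

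**Proposition 3.** *Suppose that $\mathcal J_N(\sigma)\le AN$ with $A\ge1$. Let $K\ge2$ and $t=K^4N$. In every dimension, $\sigma$ can be prepared from at most $3t$ copies with error at most $C\sqrt A\,K^{-1/4}\ln t$.*

Proposition 2 is proved in Appendices A and C, and Proposition 3 in Appendix B.

*Proof of Theorem 1.* Apply Proposition 3 to the target $\sigma'$ in the definition of $N=J_\epsilon$. Put $\ell=\ln(eN)$, $A=2\ell$ and $K=(C_1\ell/\gamma)^8$. Then $\ln t\le33C_1\ell/\gamma$, so the error is at most $\gamma$ if the constant $C_1$ is large. This gives the upper bound, and shows that $N_\epsilon$ is always finite.

For the lower bound take $N=N_\epsilon$ and let $d\to\infty$ in Proposition 2. The targets obeying item 2 form a compact set. By items 1 and 3, one of them lies within $\epsilon$ of $\sigma$. It has $\mathcal J_N\le N+2N\ln N$. ∎

Two comments are in order. First, the term $\sum\sigma_j^2/p_j$ is the classical cost of reweighting a sample, while $\mathcal F_N$ is the cost of telling eigenvalues apart. For the target $\sigma=(1,0,\dots,0)$, with $p_1$ the simple largest eigenvalue, $\mathcal F_\infty=\sum_{k>1}p_k/(p_1-p_k)^2$. This is exactly the coefficient found in [17].

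Second, the functional is easy to estimate from both sides. Let $V,W$ be sets of indices that have no eigenvalue in common and whose eigenvalues are at most $z$. The reverse triangle inequality in $\ell^2(V\times W)$ gives, for the vector $G$ of Proposition 2,

$$
\Big(\sqrt{\mathcal P(W)G(V)}-\sqrt{\mathcal P(V)G(W)}\Big)^2\le 2N\ln N\;z\,(z+1/N). \tag{2}
$$

In the other direction, let $\sigma'_j=p_j(h'_j)^2$ be a target. Suppose that $h'$ and some $\tilde h\ge0$ vanish for $p_j<z$, that $\sum p_j\tilde h_j^2\le1$, and that

$$
|h'_j-h'_k|\le\Lambda\,(\tilde h_j+\tilde h_k)\,\frac{|p_j-p_k|}{\max(p_j,p_k)} . \tag{3}
$$

Substitution in (1) gives, for every $N$,

$$
\mathcal J_N(\sigma')\le\frac1z+2\Lambda^2\sum_k\frac{p_k}{\max(z,p_k)^2}. \tag{4}
$$

## 4. Multifractal case

### 4.1. The cost of a scaling exponent

Consider a sequence of spectra indexed by $n$, and write $p_j=e^{-na_j}$. We assume the following.

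**(M)** There is a continuous function $f\ge0$ on a compact interval $[a_-,a_+]$. All $a_j$ lie within $o(1)$ of this interval, and for every open interval $I$ that meets it,

$$
\tfrac1n\ln\#\{j:a_j\in I\}\to\sup_If .
$$

For Gibbs states, $f$ is the microcanonical entropy per particle. We do not assume that $f$ is concave, since concavity can fail under long-range interactions. Put $w(b)=f(b)-b$. Normalization and Laplace's method give $\max w=0$.

We say that a sequence of targets *zooms on $a$* if two conditions hold:

- $\sigma\{j:|a_j-a|>\gamma\}\to0$ for every $\gamma>0$.
- For $a_j,a_k$ in a fixed neighborhood of $a$, the entries are positive and $|\ln(\sigma_j/\sigma_k)|\le e^{o(n)}|\ln(p_j/p_k)|$, uniformly in $j,k$.

**Theorem 4.** *Assume (M). Let the targets zoom on an interior point $a$ at which $f$ is differentiable, with $f(a)>0$ and $f'(a)\ne1$. Then for every $\epsilon\in(0,1)$,*

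$$
\frac1n\ln N_\epsilon\ \to\ \Gamma(a):=a+\max_b\big[f(b)-|a-b|\big]. \tag{5}
$$

*If $f(b)>f(a)$ for some $b>a$, the same limit holds for $N^{(d)}_\epsilon$ along any sequence of dimensions $d\ge r$.*

*Proof.* Note that $\Gamma(a)=\max_b[w(b)+2\min(a,b)]$ and $\Gamma(a)\ge a+f(a)>a$.

*Upper bound.* Fix a small $\gamma>0$. Let $\chi_j$ equal one for $|a_j-a|\le\gamma$, equal zero for $|a_j-a|\ge2\gamma$, and be linear in $a_j$ in between. Let $\sigma'_j\propto\chi_j^2\sigma_j$. Then $\|\sigma'-\sigma\|_1\to0$. Let $\tilde h$ be the restriction of $h$ to $|a_j-a|<2\gamma$.

Condition (3) holds with $\Lambda=e^{o(n)}$. This is immediate when $p_j$ and $p_k$ differ by a factor of at least two. Otherwise it follows from the Lipschitz bounds on $\chi$ and $\ln h$, together with $|h_j-h_k|\le\max(h_j,h_k)\,|\ln(h_j/h_k)|$.

With $z=e^{-n(a+2\gamma)}$, Laplace's method bounds (4) by $e^{n(\Gamma(a)+4\gamma+o(1))}$. The same bound holds for $J_{\epsilon/2}$, and hence for $N_\epsilon$ by Theorem 1. Now let $\gamma\to0$.

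*Lower bound.* Let $a<\nu<\Gamma(a)$ and $N=\lceil e^{n\nu}\rceil$. There is a point $b$ with

$$
w(b)>w(a),\qquad w(b)+2\min(a,b)>\nu .
$$

Indeed, either a maximizer in (5) has $w(b)>w(a)$, or $\Gamma(a)=w(a)+2a$. In the second case we can take $b$ close to $a$, because $w'(a)\neq0$.

Let $V$ and $W$ consist of the indices with $a_j$ within $\gamma$ of $a$ and of $b$, respectively. For small $\gamma$ these sets are disjoint and $\mathcal P(V)/\mathcal P(W)\to0$. Take $z=e^{-n(\min(a,b)-\gamma)}\ge1/N$. For small $\gamma$, the right side of (2) is then $o(\mathcal P(W))$. Hence $G(V)\to0$.

We also have $G'(V)\to0$. For $N_\epsilon$ this follows from item 3 of Proposition 2, by taking $d$ large. Under the additional hypothesis it holds for all $d$. In that case there is a set $V'$ of smaller eigenvalues with $|V|/|V'|\to0$, and item 4 gives $G'(V)\le|V|/|V'|$.

Since $\sigma(V)\to1$, item 1 shows that the error of every channel on $N$ copies tends to one. ∎

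Thus the cost exponent is $a$ plus the smallest 1-Lipschitz majorant of $f$, evaluated at $a$. The optimal error jumps from one to zero at this exponent.

### 4.2. Escort states and the hybrid entropy

**Theorem 5.** *Assume (M), and let $q>0$, $q\ne1$. Suppose that $f(b)-qb$ has a unique maximizer, which is an interior point where $f$ is differentiable. For the target $\sigma=\varrho(q)$ and every $\epsilon\in(0,1)$,*

$$
\ln N_\epsilon=\begin{cases}2\mathcal A_q+o(n),&q>1,\\[1mm](1+q)\,\mathcal A_q+(1-q)\,\mathcal I_q+o(n),&0<q<1.\end{cases}
$$

*The same holds for $N^{(d)}_\epsilon$ in any dimensions $d\ge r$, including $d=r$.*

*Proof.* Let $a$ be the maximizer. By Laplace's method the escort distributions zoom on $a$, and

$$
\mathcal A_q/n\to a,\qquad (1-q)\,\mathcal I_q/n\to f(a)-qa .
$$

Since $f'(a)=q>0$ and $f\ge0$, all hypotheses of Theorem 4 hold.

If $q<1$, then $f(b)\le f(a)+q(b-a)\le f(a)+|a-b|$. Hence $\Gamma(a)=a+f(a)$, which is the stated value.

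If $q>1$, choose $b_1$ with $f(b_1)=b_1$. From $(1-q)a\ge f(a)-qa\ge(1-q)b_1$ we get $b_1\ge a$, so $f(b_1)-|a-b_1|=a$. For every $b$ we have $f(b)-|a-b|\le b-|a-b|\le a$. Hence $\Gamma(a)=2a$. ∎

For $q>1$, cooling a system with unknown eigenvectors from temperature $T$ to $T/q$ therefore takes

$$
N=\big[1+(1-q)\mathcal D_q\big]^{2/(1-q)}\,e^{o(n)}
$$

copies. The hypotheses hold, for instance, for tensor powers of every non-uniform distribution.

### 4.3. Fluctuations

For tensor powers the next term can also be found. Let $\Phi$ be the standard normal distribution function.

**Corollary 6.** *Let $\mathcal P_0$ be non-uniform and $q>1$. Let $v$ be the variance of $\ln p_j$ under the escort distribution of $\mathcal P_0$. For the spectrum $\mathcal P_0^{\otimes n}$, its escort target and $\epsilon\in(0,1)$,*

$$
\ln N_\epsilon=2n\,\mathcal A_q(\mathcal P_0)+2\sqrt{nv}\;\Phi^{-1}(1-\epsilon)+o(\sqrt n).
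$$

*Proof.* Put $z=\exp(-n\mathcal A_q(\mathcal P_0)-y\sqrt{nv})$. By the central limit theorem, the escort masses of $\{p_j\le z\}$ and $\{p_j\le2z\}$ both tend to $1-\Phi(y)$.

Suppose that $1-\Phi(y)<\epsilon$. Multiply $h$ by a cutoff that rises from zero at $z$ to one at $2z$, linearly in $\ln p_j$, and normalize. This moves the target by at most $1-\Phi(y)+o(1)$. Condition (3) holds with bounded $\Lambda$, so (4) is $O(z^{-2})$. Theorem 1 gives $\ln N_\epsilon\le-2\ln z+O(\ln n)$.

Suppose that $1-\Phi(y)>\epsilon$, and let $N=\lfloor(nz)^{-2}\rfloor$. Since $\mathcal A_q$ is strictly decreasing in $q$, we can choose $b$ strictly between $\mathcal A_q(\mathcal P_0)$ and the Shannon entropy of $\mathcal P_0$. Put $V=\{e^{-nb}\le p_j\le z\}$ and $W=\{p_j<e^{-nb}\}$. Then $\mathcal P(W)\to1$, so (2) gives $G(V)\to0$. But $\sigma(V)\to1-\Phi(y)>\epsilon$. Proposition 2 with large $d$ shows that $N_\epsilon>N$ for large $n$. ∎

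## 5. Conclusions and outlooks

Up to polylogarithmic factors and a small change of the error, the functional (1) decides which functions of a state can be prepared from a given number of copies, when the ambient dimension is unrestricted. For multifractals it reduces to the formula (5). For escort states with $q>1$, under the hypotheses of Theorem 5, the cost exponent depends on the hybrid entropy alone. This meaning of $\mathcal D_q$ does not rest on a chain rule or on the maximality axiom.

Our protocol uses the spectrum of $\hat\rho$, produces one output copy, and has not been optimized for circuit size. Removing these restrictions, and the logarithms in Theorem 1, remains open.

## Appendix A. The lower bound

We prove items 1–3 of Proposition 2. Write $e_{jk}=|j\rangle\langle k|$ and $R=\hat\rho^{\otimes N}$, and label the registers $0,\dots,N-1$.

### A.1. Reduction to covariant channels

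By convexity, averaging the channel over $U(d)$ does not increase its error. So we may assume that it is covariant. Its output then commutes with every unitary that commutes with $\hat\rho$. In particular, the output is diagonal and is constant on eigenspaces.

On inputs of the form $\hat\rho^{\otimes N}$, the channel is described by covariant channels $\mathcal E_\lambda$ from $V_\lambda$ to $\mathbb C^d$. The Choi operator $\sum_{jk}e_{jk}\otimes\mathcal E_\lambda^*(e_{jk})$ is a positive invariant operator on $\overline{\mathbb C^d}\otimes V_\lambda$. By Schur's lemma it equals

$$
\sum_\mu c_{\lambda\mu}\frac{\dim V_\lambda}{\dim V_\mu}\,Q_\mu ,
$$

where $Q_\mu$ projects onto $V_\mu$ and $(c_{\lambda\mu})_\mu$ is a probability vector.

Call a term *ordinary* if $\mu$ is a partition. The only other possibility is the *exceptional* term $\mu=\lambda-e_d$ with $\lambda_d=0$. Let $G'_1,\dots,G'_r$ be the contribution of all exceptional terms to the output. Only partitions with at most $r$ rows occur. So for $d>r$, Weyl's dimension formula gives

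$$
\frac{\dim V_\lambda}{\dim V_{\lambda-e_d}}=\prod_{i<d}\frac{\lambda_i+d-i}{\lambda_i+d-i+1}\le\frac1{d-r}.
$$

This proves item 3.

Now replace each exceptional term by an ordinary one, and let $G$ be the output of the new channel. The entries of the original output are at most $G_j+G'_j$, which proves item 1.

The ordinary channel $(\lambda,\mu)$ embeds $V_\lambda$ in $\mathbb C^d\otimes V_\mu$ and discards $V_\mu$. Let $\Pi_{\lambda\mu}$ project onto the subspace $V_\lambda\otimes W_\mu$, on which all registers together have type $\lambda$ and registers $1,\dots,N-1$ have type $\mu$. Then $G$ is the marginal on register $0$ of the state

$$
\Xi=RM,\qquad M=\sum_{\lambda,\mu}c_{\lambda\mu}\frac{\dim W_\lambda}{\dim W_\mu}\,\Pi_{\lambda\mu}.
$$

The operator $M$ commutes with all $U^{\otimes N}$, with $R$, and with permutations of registers $1,\dots,N-1$. Also $0\le M\le N$. Hence $G_j\le Np_j$. If $N=1$ then $G=\mathcal P$ and item 2 is trivial, so let $N\ge2$.

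### A.2. Correlations forced by covariance

Let $p_j>p_k$, and put $\Delta=p_j-p_k$ and $E=\sum_ae^{(a)}_{jk}$. Then $E$ commutes with $M$, and $p_kRE=p_jER$. Therefore

$$
p_k\,\mathrm{Tr}\big[\Xi\,E\,e^{(0)}_{kj}\big]=p_j\,\mathrm{Tr}\big[\Xi\,e^{(0)}_{kj}E\big].
$$

Let $\Xi_{01}$ be the marginal on registers $0$ and $1$, and put $\tau=\mathrm{Tr}[\Xi_{01}\,e_{kj}\otimes e_{jk}]$. The two traces above equal $G_j+(N-1)\tau$ and $G_k+(N-1)\tau$. It follows that

$$
\tau=\frac{p_kG_j-p_jG_k}{(N-1)\Delta}. \tag{A.1}
$$

So any change of the spectrum forces correlations between the output and each discarded copy.

### A.3. The entropy bound

Let $D$ denote relative entropy. We have $D(\Xi\|R)=\mathrm{Tr}\,\Xi\ln M\le\ln N$. Telescoping, followed by monotonicity of $D$ under partial traces [25], gives

$$
\ln N\ \ge\ D(\Xi_0\|\hat\rho)+\sum_{a=1}^{N-1}D(\Xi_{0\dots a}\,\|\,\Xi_{0\dots a-1}\otimes\hat\rho)\ \ge\ (N-1)\,D(\Xi_{01}\|\Xi_0\otimes\hat\rho). \tag{A.2}
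$$

Measure the two registers in a basis that contains the vectors $(|jk\rangle\pm|kj\rangle)/\sqrt2$ for all pairs. Under $\Xi_0\otimes\hat\rho$, both outcomes of a pair have probability $B/2$, where $B=p_kG_j+p_jG_k$. Under $\Xi_{01}$ their probabilities differ by $2|\tau|$. So one of these, say $x$, satisfies $|x-B/2|\ge|\tau|$.

Pairs with $B=0$ do not contribute to $\mathcal F_N(G)$. For the others,

$$
\big(\sqrt x-\sqrt{B/2}\big)^2\ \ge\ \frac{\tau^2}{2(B+|\tau|)}\ \ge\ \frac{\big(\sqrt{p_kG_j}-\sqrt{p_jG_k}\big)^2}{2(N-1)\,\Delta\,(N\Delta+1)} .
$$

In the second step we used (A.1) and its consequence $|\tau|\le B/((N-1)\Delta)$.

Measurement does not increase $D$, and the classical relative entropy of $(x_i)$ and $(y_i)$ is at least $\sum(\sqrt{x_i}-\sqrt{y_i})^2$. Summing over pairs, we obtain

$$
D(\Xi_{01}\|\Xi_0\otimes\hat\rho)\ge\frac{\mathcal F_N(G)}{2N(N-1)} .
$$

Together with (A.2), this proves item 2. ∎

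## Appendix B. The protocol

We prove Proposition 3. Put

$$
\theta_j=tp_j,\qquad L=\lceil\ln t\rceil,\qquad \delta=\frac1{32\sqrt K\,\ln t},
$$

so that $L\delta\le1/16$.

Draw $m$ from the Poisson law with mean $t$. Take copies $0,\dots,m$, in the state $R=\hat\rho^{\otimes(m+1)}$. Let $X=\sum_{a=1}^mS_{0a}$, where $S_{0a}$ swaps two registers. Let $\Pi_{\lambda,x}$ project onto type $\lambda$ and eigenvalue $x$ of $X$. This projector commutes with $R$, so

$$
\Pr(\lambda,x,k\mid m)=\mathrm{Tr}\big[R\,\Pi_{\lambda,x}\,e^{(0)}_{kk}\big]
$$

defines a joint law of $(m,\lambda,x,k)$. Under this law, $k$ has distribution $\mathcal P$. We first show that $x$ locates $\theta_k$.

### B.1. A resolvent estimate

For each $j$, let $\eta_j>0$ be the unique solution of

$$
\sum_l\frac{\theta_l}{(\theta_j-\theta_l)^2+\eta_j^2}=\delta . \tag{B.1}
$$

Put $\omega_j=\theta_j+i\eta_j$ and $u_j=\omega_j+\sum_l\theta_l/(\omega_j-\theta_l)$.

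**Lemma 7.** *If $\eta_j\ge1$, then for every $k$,*

$$
\mathbb E\left[\Big|\frac{\omega_j-\theta_k}{u_j-x}-1\Big|^2\ \middle|\ k\right]\le C\delta .
$$

*Proof.* Write $\omega,u,\eta$ for $\omega_j,u_j,\eta_j$, and put $g_l=1/(\omega-\theta_l)$. Let $\theta$ and $g$ be the corresponding diagonal matrices. By (B.1), $\sum\theta_l|g_l|^2=\delta$ and $\theta_j\le\delta\eta^2$. Consequently

$$
\operatorname{Im}u=\eta(1-\delta),\qquad |u-\omega|\le\sqrt t,\qquad \|\theta g\|=\|\omega g-1\|\le3\eta . \tag{B.2}
$$

Purify copies $1,\dots,m$. We work in the bosonic Fock space over $\mathbb C^r\otimes\mathbb C^r$, with annihilators $a_{ls}$. Let $\Omega$ be the coherent vector with amplitude $\sum_l\sqrt{\theta_l}\,|ll\rangle$. Its $m$-particle component is the $m$-th tensor power of the purification, with the Poisson weight. The operator

$$
X=\sum_{l,l',s}|l\rangle\langle l'|\otimes a^\dagger_{l's}a_{ls}
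$$

preserves the particle number. Hence its spectral measure in the vector $|k\rangle\Omega$ is the law of $x$ given $k$.

Write $a_{ls}=\sqrt{\theta_l}\,\delta_{ls}+b_{ls}$, so that $b_{ls}\Omega=0$. Polynomials in the $b^\dagger_{ls}$ applied to $\Omega$ lie in the domain of $X$. On them we represent $b_{ls}^\dagger$ by a variable $z_{ls}$, and $b_{ls}$ by the derivative $\partial_{ls}$. Then $X=\theta+X^++X^-+X^0$, where

$$
X^+=\sum\sqrt{\theta_l}\,|l\rangle\langle l'|\,z_{l'l},\qquad 
X^-=\sum\sqrt{\theta_{l'}}\,|l\rangle\langle l'|\,\partial_{ll'},\qquad 
X^0=\sum|l\rangle\langle l'|\,z_{l's}\partial_{ls}.
$$

Let $Y$ be the matrix with entries $Y_{ll'}=z_{ll'}\,g_{l'}\sqrt{\theta_{l'}}$, and put

$$
\xi_n=g_k\sum_l(Y^n)_{kl}\,|l\rangle .
$$

This is a sum over paths of length $n$ that start at $k$. We have $(\omega-\theta)\xi_0=|k\rangle$ and

$$
X^+\xi_n=(\omega-\theta)\,\xi_{n+1},\qquad 
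X^-\xi_n=\sum_{s=1}^n\xi_{s-1}\,\mathrm{tr}[\theta g\,Y^{n-s}],\qquad 
X^0\xi_n=\sum_{s=1}^n\xi_{s-1}\,\mathrm{tr}\,Y^{n-s+1}.
$$

In the last two formulas, the $s$-th term comes from differentiating the $s$-th edge. The first $s-1$ edges remain a path, and the later ones close into a loop.

Let $\xi=\xi_0+\dots+\xi_L$. Since $\mathrm{tr}[\theta g]=u-\omega$, the terms without a loop telescope:

$$
(u-X)\xi-|k\rangle=(u-\omega)\xi_L-X^+\xi_L-\!\!\sum_{\substack{n\ge0,\ s\ge1\\ n+s<L}}\!\!\xi_n\,\mathrm{tr}[\theta g\,Y^s]-\!\!\sum_{\substack{n\ge0,\ s\ge1\\ n+s\le L}}\!\!\xi_n\,\mathrm{tr}\,Y^s . \tag{B.3}
$$

Suppose that a vector of degree $n$ is written as a sum over distinct ordered lists of $n$ variables, with coefficients $c$. Symmetrization is a contraction, so its squared norm is at most $n!\sum|c|^2$. For a diagonal matrix $T$ this yields

$$
\begin{aligned}
\|\xi_n\|^2&\le n!\,\delta^n|g_k|^2,\\
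\|\xi_n\,\mathrm{tr}[TY^s]\|^2&\le\|T\|^2\,(n+s)!\,\delta^{n+s}|g_k|^2\qquad(s\ge1),\\
\|X^+\xi_L\|^2&\le t\,(L+1)!\,\delta^L|g_k|^2 .
\end{aligned}
$$

For $1\le n\le L$ we have $\sqrt{n!\,\delta^n}\le4^{1-n}\sqrt\delta$. Hence $\|\xi-\xi_0\|\le C\sqrt\delta\,|g_k|$.

Each sum in (B.3) has at most $n$ terms of degree $n$, and $t\le e^L$. With (B.2), it follows that (B.3) has norm at most $C\eta\sqrt\delta\,|g_k|$. Finally, $\|(u-X)^{-1}\|\le2/\eta$, so

$$
\big\|(u-X)^{-1}|k\rangle-g_k|k\rangle\big\|\le C\sqrt\delta\,|g_k| .
$$

Dividing by $|g_k|$ and squaring gives the lemma. ∎

### B.2. A filter

Recall that $h_k=\sqrt{\sigma_k/p_k}$.

**Lemma 8.** *There is a bounded function $H\ge0$ such that*

$$
\kappa^2:=\mathbb E\,(H(x)-h_k)^2\le CA\,K^{-1/2}\ln^2t .
$$

*Proof.* Call $j$ *visible* if $\eta_j\ge K$. If $j$ is invisible, (B.1) shows that $\theta_j\le K^2$, and that the $\theta_l$ within distance $K$ of $\theta_j$ have sum at most $2K^2$. Cover $[0,K^2]$ by at most $2K$ intervals of length $K$. We see that the invisible $\theta_j$ have sum at most $4K^3$. By Cauchy–Schwarz,

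$$
\sigma(\text{invisible})\le\sqrt{AN\cdot4K^3/t}=2\sqrt{A/K}. \tag{B.4}
$$

Choose *centers* among the visible indices as follows. Take a remaining index $v$ with the largest $\eta_v$, delete all $k$ with $|\theta_k-\theta_v|\le\eta_v$, and repeat. Every visible $k$ then has $|\theta_k-\theta_v|\le\eta_v$ for some center $v$, and the intervals $[\theta_v-\eta_v/2,\ \theta_v+\eta_v/2]$ are disjoint.

For $y\in[0,t]$ we claim that

$$
\sum_v\frac{\eta_v^2}{|\omega_v-y|^2}\le C\ln t. \tag{B.5}
$$

This is clear if there is at most one center. Otherwise all $\eta_v<t$. The term of $v$ is at most $\eta_v/|\omega_v-y|$, which is at most $3\int ds/(1+|s-y|)$ over the interval of $v$. These intervals are disjoint and lie in $[-t,2t]$, and (B.5) follows.

Put $I_v=\{x\in\mathbb R:|u_v-x|\le3\eta_v\}$. Lemma 7 and Markov's inequality give

$$
\Pr(x\in I_v\mid k)\le\frac{C\eta_v^2}{|\omega_v-\theta_k|^2}\quad\text{for all }k,\qquad 
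\Pr(x\notin I_v\mid k)\le C\delta\quad\text{if }|\theta_k-\theta_v|\le\eta_v . \tag{B.6}
$$

For the second bound, note that $x\notin I_v$ then implies $|\omega_v-\theta_k|/|u_v-x|<1/2$.

Define

$$
\bar h_v=\frac1\delta\sum_j\frac{\theta_j\,h_j}{|\omega_v-\theta_j|^2},
$$

which is an average of $h$ by (B.1). Set $H(x)=\bar h_v$ for the first center $v$ with $x\in I_v$, and $H(x)=0$ if there is none.

By (B.4) and (B.6), the event that there is none contributes at most $2\sqrt{A/K}+C\delta$ to $\kappa^2$. By (B.6) and Jensen's inequality, the remaining contribution is at most

$$
\frac C\delta\sum_{j,k}\theta_jp_k(h_j-h_k)^2\sum_v\frac{\eta_v^2}{|\omega_v-\theta_j|^2\,|\omega_v-\theta_k|^2}. \tag{B.7}
$$

Let $\Delta=|p_j-p_k|$. Terms with $\Delta=0$ vanish. Since $t\ge KN$,

$$
|\omega_v-\theta_j|^2+|\omega_v-\theta_k|^2\ \ge\ \tfrac12t^2\Delta^2+2K^2\ \ge\ \tfrac14\,tKN\,\Delta(\Delta+1/N).
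$$

Apply the identity $\frac1{\alpha\beta}=\frac1{\alpha+\beta}\big(\frac1\alpha+\frac1\beta\big)$ to the two squared distances, and then use (B.5). This bounds (B.7) by

$$
\frac{C\ln t}{\delta K}\cdot\frac{\mathcal F_N(\sigma)}N\le CA\,K^{-1/2}\ln^2t .
$$

The other contributions are no larger, up to a constant. ∎

### B.3. Applying the filter without postselection

The protocol is as follows.

1. Draw $m$. If $m>2t$, output one input copy and stop.
2. Measure $\lambda$ on the $m+1$ copies.
3. On this block $X$ acts as $1\otimes X_\lambda$. Replace the state of the factor $W_\lambda$ by $H(X_\lambda)^2/\mathrm{Tr}\,H(X_\lambda)^2$. If the trace is zero, do nothing.
4. Output register $0$.

It uses at most $3t$ copies, is covariant, and is defined in every dimension. Stopping in step 1 has probability at most $1/t$. We add this to the error and analyze the protocol without that rule.

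Let

$$
Z=\frac{\mathrm{Tr}\,H(X_\lambda)^2}{\dim W_\lambda}=\mathbb E[H(x)^2\mid m,\lambda].
$$

When $Z>0$, step 3 turns the block of $R$ into the block of $R\,H(X)^2/Z$. The output is diagonal, and its entries $O_j$ therefore satisfy

$$
O_j\ge\mathbb E\left[\frac{H(x)^2\,1_{k=j}}{\max(Z,1)}\right].
$$

Now $\sigma_j=\mathbb E[h_k^2\,1_{k=j}]$, and $\kappa':=\mathbb E|H(x)^2-h_k^2|\le\kappa(2+\kappa)$. Hence the error is

$$
\sum_j(\sigma_j-O_j)_+\le\kappa'+\mathbb E(Z-1)_+\le2\kappa'+\mathbb E\big[1_{Z>1}(h_k^2-1)\big]. \tag{B.8}
$$

For fixed $m$, the event $Z>1$ corresponds to a projector $Q$ that commutes with $R$ and with all permutations. Let $T$ be the average of $\mathrm{diag}(h_j^2)$ over the $m+1$ registers. By symmetry, the last term of (B.8), conditioned on $m$, equals $\mathrm{Tr}[RQ(T-1)]$. Since $0\le RQ\le R$, this is at most

$$
\mathrm{Tr}\big[R\,|T-1|\big]\le\Big(\frac1{m+1}\sum_j\frac{\sigma_j^2}{p_j}\Big)^{1/2}.
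$$

Here we used that, in the state $R$, $T$ is an average of independent variables with mean one.

Finally, $\mathbb E(m+1)^{-1}\le1/t$. The total error is thus at most

$$
2\kappa(2+\kappa)+\sqrt{AN/t}+1/t .
$$

With Lemma 8 this proves Proposition 3, whose bound is trivial if $\kappa>1$. ∎

## Appendix C. The exceptional channel

It remains to prove item 4 of Proposition 2. This item is used only for the statements about $N^{(d)}_\epsilon$ in Section 4.

Let $\lambda_d=0$, and let $Q$ project $\overline{\mathbb C^d}\otimes V_\lambda$ onto $V_{\lambda-e_d}$. Under $U(d-1)$, the space $V_\lambda$ is the sum of the $V_\nu$ with $\lambda_s\ge\nu_s\ge\lambda_{s+1}$. The Clebsch–Gordan formula in the Gelfand–Tsetlin basis [26] states that the last diagonal block $\langle d|Q|d\rangle$ acts on $V_\nu$ as the scalar

$$
\prod_{s<d}\frac{\nu_s+d-s}{\lambda_s+d-s}.
$$

Order an eigenbasis of $\hat\rho$ so that $|j\rangle$ is last and $|k\rangle$ is next to last. Let $p'$ denote the other eigenvalues, and restrict once more, to $U(d-2)$. Up to a positive factor that does not depend on the ordering, the $j$-th output probability of the exceptional channel is

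$$
\sum_\zeta s_\zeta(p')\sum_\nu p_k^{|\nu|-|\zeta|}\,p_j^{|\lambda|-|\nu|}\prod_{s<d}(\nu_s+d-s).
$$

Here $s_\zeta$ is a Schur polynomial, and $\nu$ interlaces both $\zeta$ and $\lambda$.

For fixed $\zeta$, the $\nu_s$ range independently over intervals of integers. The inner sum therefore equals

$$
s_{\lambda/\zeta}(p_j,p_k)\prod_{s<d}\big(\langle\nu_s\rangle+d-s\big),
$$

where $\langle\nu_s\rangle$ is the mean under the weights $(p_k/p_j)^{\nu_s}$. The skew Schur polynomial is symmetric, and each mean is non-decreasing in the ratio $p_k/p_j$. If $p_j\ge p_k$, exchanging $j$ and $k$ can thus only increase the sum. Hence $G'_j\le G'_k$. ∎
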